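# Time Reversibility and Minimax Posterior Contraction for Asset Pricing Functionals

Claude

*Autonomous unpublished manuscript*

**Abstract**

We estimate the equilibrium pricing functional of a Lucas economy from $T$ observations of its Markov state, when the stochastic discount factor is known. Under a source condition of order $\beta$, Simoni (2009) obtains a squared error of order $T^{-\beta/(\beta+1)}$ for $\beta\le 2$, and no gain for larger $\beta$. We find the best speed that this source condition allows. We assume bounded primitives, a pricing operator with spectral radius below one, and a Hilbert–Schmidt mixing condition. The transition density need not be smooth.

One Gaussian quasi-posterior, constructed without knowledge of $\beta$, gives all our rates. For a general state process its squared error is of order $T^{-(1+\beta)/(2+\beta)}$ for $\beta\le1$ and $T^{-2/3}$ beyond. For a time reversible process it is of order $T^{-(2+2\beta)/(4+\beta)}$ for $\beta\le1/2$ and $T^{-(1+2\beta)/(2+2\beta)}$ for every $\beta\ge1/2$. We also obtain the exponents under faster polynomial decay of the spectra. All these rates are minimax for worst-case primitives.

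JEL codes: C11, C14, G12.

Keywords: Euler Equation, Source Condition, Time Reversibility, Posterior Contraction, Minimax Rate.

## 1 Introduction

This paper determines how fast the pricing functional of a consumption-based model can be learned under a source condition, and constructs a quasi-posterior that reaches this speed. The answer depends on whether the state of the economy is time reversible.

In the model of Lucas (1978), the price is a function $p_*$ of a Markov state. It solves $(I-K)p=Kb$, where $b$ is the dividend and $K$ is a discounted conditional expectation. Simoni (2009) gives $p$ a Gaussian prior with mean $p_0$ and covariance $\Omega_0$, and works with the operator $H=K^*(I-K)$. Her main result (Theorem 3 and Corollary 1) assumes

$$p_*-p_0=\Omega_0^{1/2}\big(\Omega_0^{1/2}H^*H\Omega_0^{1/2}\big)^{\beta/2}w. \tag{1}$$

It also requires a smooth transition density, a regularization parameter that depends on $\beta$, and restrictions linking $\beta$ to the dimension of the state. No lower bound is given.

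We keep condition (1). Suppose that, as in her paper, $\Omega_0$ is only known to be trace class and $K$ to be Hilbert–Schmidt. Under the assumptions of Section 2, the squared error is $T^{-\kappa}$ with the following $\kappa$.

| | $\beta\le\frac12$ | $\frac12\le\beta\le1$ | $1\le\beta\le2$ | $\beta\ge2$ |
|---|---|---|---|---|
| Simoni (2009), where it applies | $\frac{\beta}{1+\beta}$ | $\frac{\beta}{1+\beta}$ | $\frac{\beta}{1+\beta}$ | $\frac23$ |
| General state | $\frac{1+\beta}{2+\beta}$ | $\frac{1+\beta}{2+\beta}$ | $\frac23$ | $\frac23$ |
| Reversible state | $\frac{2+2\beta}{4+\beta}$ | $\frac{1+2\beta}{2+2\beta}$ | $\frac{1+2\beta}{2+2\beta}$ | $\frac{1+2\beta}{2+2\beta}$ |

The last two rows are optimal for worst-case primitives. In general, therefore, no method avoids saturation, while under reversibility the exponent tends to one. Reversibility already appears in Section 2.3 of Simoni (2009), which equates the forward and backward transitions, although it is not among her numbered assumptions.

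The strongest later results known to us give the rates of nonparametric regression. Cui, Hong and Li (2021) solve Euler equations by penalized splines. For the closely related Bellman equation, Chen and Qi (2022) obtain minimax rates over Hölder and Sobolev balls. Duan, Wang and Wainwright (2021) obtain them over balls of a reproducing kernel Hilbert space, with exponent $m/(m+1)$ when the kernel eigenvalues decay as $j^{-m}$. Duan and Wainwright (2022) treat a single trajectory. These results measure regularity on a scale fixed in advance, and our upper bound for a general state is of the same kind. The reversible rates are strictly faster than any such approximation argument can give (Remark 1). To our knowledge they are new, as are the lower bounds.

Another branch of the literature studies equations of the first kind. Florens and Simoni (2016) obtain minimax contraction with Gaussian priors, Kankanala (2025) studies quasi-posteriors for conditional moment restrictions, and Bennett et al. (2023) exploit source conditions with an unknown operator under a closedness assumption. We need no such assumption.

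Our approach rests on one observation. The operator in (1) composes forward and backward conditional expectations, and in general a trajectory says little about such a composition. Under reversibility it is a moment of five consecutive observations, and can be estimated at the root-$T$ rate in any dimension. We build the prior on its leading eigenvectors.

Several ingredients are borrowed:

- Spectral bases are used for value functions by Mahadevan and Maggioni (2007), and for instrumental regression by Meunier et al. (2025).
- Reversibility is used for other purposes by Darolles, Florens and Gouriéroux (2004) and Ollivier (2018).
- Our moment conditions are those of temporal difference estimation (Bradtke and Barto, 1996; Tsitsiklis and Van Roy, 1997), placed in a quasi-likelihood as in Chernozhukov and Hong (2003).
- The effective dimension bounds follow Caponnetto and De Vito (2007), and the selection rule is modelled on Baraud, Birgé and Sart (2017).

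Section 2 states the model, Section 3 constructs the posterior, and Section 4 gives the rates and lower bounds. Section 5 concludes. Proofs are in the Appendix.

## 2 The Asset Pricing Model

### 2.1 The Euler equation

We observe $Y_1,\dots,Y_T$ from a stationary Markov chain on a standard Borel space. Its stationary law $\Pi$ and its transition operator $P$ are unknown. Let $\mathcal X=L^2(\Pi)$, and let $P_\infty$ be the projection on the constants. The stochastic discount factor $M(y,y')$ and the dividend $b(y)$ are known. The price solves

$$p_*=K(b+p_*),\qquad Kf(y)=\mathbb E\big[M(Y_t,Y_{t+1})f(Y_{t+1})\mid Y_t=y\big].$$

Prior information consists of a function $p_0$ and a measurable covariance kernel $\varpi$, with separable reproducing kernel Hilbert space $\mathcal H$. We call $(M,b,p_0,\varpi)$ the *primitives*.

Put $\phi(y)=\varpi(\cdot,y)$ and $\phi_t=\phi(Y_t)$, and let $S:\mathcal H\to\mathcal X$ be the inclusion. The covariance operator associated with $\varpi$ is $\Omega_0=SS^*$. We also use

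$$C=S^*S=\mathbb E(\phi_t\otimes\phi_t),\qquad \Lambda=S^*H^*HS,\qquad H=K^*(I-K),$$

where $(f\otimes g)h=\langle g,h\rangle f$. The common eigenvalues of $\Omega_0$ and $C$ are $\omega_1\ge\omega_2\ge\cdots$. Singular values are denoted by $s_j(\cdot)$. Elements of $\mathcal H$ carry the norm of $\mathcal H$, while $Sh$ and price functions carry that of $\mathcal X$.

### 2.2 Assumptions

Fix $L\ge1$, $\theta\in(0,1)$, $\beta>0$, $m\ge1$ and $a\ge1$.

**Assumption 1** *(i) $|M|,|b|,|p_0|\le L$ and $\varpi(y,y)\le1$. (ii) $\|K^\ell\|\le\theta$ for a known integer $\ell\ge1$.*

Part (ii) gives the unique solution $p_*=\sum_{j\ge1}K^jb$. In the Lucas model with time discount $\delta$ and marginal utility $U'$, we have $\|K^\ell\|\le\delta^\ell\sup U'/\inf U'$. So (ii) holds for large $\ell$ when $U'$ is bounded above and away from zero.

**Assumption 2** $\sum_{j\ge1}\|P^j-P_\infty\|_{HS}\le L$.

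The sum is finite if $(Y_t,Y_{t+1})$ has a square integrable density with respect to $\Pi\otimes\Pi$ and $P-P_\infty$ has spectral radius below one.

**Assumption 3** *Condition (1) holds with $\|w\|\le L$.*

The polar decomposition $S=\Omega_0^{1/2}\mathcal U$ shows that this is equivalent to

$$p_*-p_0=Sh_*,\qquad h_*=\Lambda^{\beta/2}w,\qquad w\in\mathcal H,\quad\|w\|\le L.$$

**Assumption 4** *For all $j\ge1$: $\omega_j\le Lj^{-m}$, $\sum_{i>j}\omega_i\le Lj^{1-m}$, and $s_j(K)^2\le Lj^{-a}$.*

For $m=a=1$ this is no restriction, up to enlarging $L$. Indeed $\operatorname{tr}C\le1$ and $\|K\|_{HS}\le L(1+L)$.

For given primitives, $\mathcal M$ is the class of chains satisfying Assumptions 1–4. The subclass $\mathcal M^{rev}$ consists of the reversible ones, for which $(Y_t,Y_{t+1})$ and $(Y_{t+1},Y_t)$ have the same law.

Boundedness and mixing are additional to the hypotheses stated by Simoni (2009). On the other hand, we use neither smoothness of the transition density, nor injectivity of $H\Omega_0^{1/2}$, nor homoskedastic pricing errors.

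## 3 Bayesian Econometric Analysis

Cut the sample into eight consecutive stretches of length $\lfloor T/8\rfloor$. Call the first, third, fifth and seventh $B_1,\dots,B_4$. Let $r=\max(\ell,4)$, and write $\operatorname{av}_i$ for the average over the dates $t$ such that $t,\dots,t+r$ lie in $B_i$.

### 3.1 Estimation of the source operator

Define $M_j^+=M(Y_{t+j-1},Y_{t+j})$ and $M_j^-=M(Y_{t+j},Y_{t+j-1})$, and set

$$W_{t,2}=M_1^+M_2^-,\qquad W_{t,3}=-M_1^+M_2^-M_3^+-M_1^-M_2^+M_3^-,\qquad W_{t,4}=M_1^-M_2^+M_3^-M_4^+ .$$

Our estimators of $C$ and $\Lambda$ are

$$\hat C=\operatorname{av}_1\phi_t\otimes\phi_t,\qquad \hat\Lambda=\operatorname{av}_2\sum_{j=2}^4\frac{W_{t,j}}2\big(\phi_t\otimes\phi_{t+j}+\phi_{t+j}\otimes\phi_t\big).$$

For a reversible chain, $K^*f(y)=\mathbb E[M(Y_{t+1},Y_t)f(Y_{t+1})\mid Y_t=y]$. Since

$$H^*H=KK^*-KK^*K-K^*KK^*+K^*KK^*K,$$

the Markov property gives

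$$\mathbb E\hat\Lambda=\Lambda\quad\text{on }\mathcal M^{rev}. \tag{2}$$

### 3.2 Construction of the Bayesian experiment

**Prior distribution.** For an integer $J$, let $E_J$ be spanned by the $J$ leading eigenvectors of $\hat C$. Let $F_J$ be spanned by the $4J$ eigenvectors of $\hat\Lambda$ whose eigenvalues are largest in absolute value. Zero eigenvalues are discarded, and ties are broken by a measurable rule. Put $V=V_J=E_J+F_J$, so that $\dim V\le5J$. The prior is

$$p=p_0+h,\qquad h\sim\mathcal N(0,J^{-1}I_V).$$

**Sampling distribution.** Let $M_{t,j}=M_1^+\cdots M_j^+$. The $\ell$-period pricing error is

$$U_t(p)=\sum_{j=1}^\ell M_{t,j}\,b(Y_{t+j})+M_{t,\ell}\,p(Y_{t+\ell})-p(Y_t).$$

It satisfies

$$\mathbb E[U_t(p)\mid Y_t]=-(I-K^\ell)(p-p_*)(Y_t),\qquad |U_t(p_0+h)|\le c(1+\|h\|) \tag{3}$$

for a constant $c$. Let $\phi^V_t$ be the projection of $\phi_t$ on $V$, let $\alpha=J/T$, and define on $V$

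$$\hat R=\operatorname{av}_3\phi_t^VU_t(p_0),\qquad \hat A=\operatorname{av}_3\phi_t^V\otimes(\phi_t^V-M_{t,\ell}\phi_{t+\ell}^V),\qquad \hat\Sigma=\operatorname{av}_3\phi_t^V\otimes\phi_t^V+\alpha I.$$

Then $\hat R-\hat Ah=\operatorname{av}_3\phi_t^VU_t(p_0+h)$. We use the working model $\hat R\mid h\sim\mathcal N(\hat Ah,\hat\Sigma/T)$. It serves only to define the posterior and is not assumed to be true.

### 3.3 The posterior distribution

By conjugacy, the posterior $\mu_J$ is the law of $p_0+h$, where

$$h\sim\mathcal N\big(\hat h_J,(T\hat G)^{-1}\big),\qquad \hat G=\hat A^*\hat\Sigma^{-1}\hat A+\alpha I,\qquad \hat h_J=\hat G^{-1}\hat A^*\hat\Sigma^{-1}\hat R.$$

Write $\hat p_J=p_0+\hat h_J$. The last block selects $J$ from the set $\mathcal J$ of powers of two in $[(\log T)^2,T]$. Put $\operatorname{pen}(J)=(J/T)(1+\|\hat h_J\|^2)$ and

$$\Phi(J,J')=-\operatorname{av}_4\Big\{(\hat p_J-\hat p_{J'})(Y_t)\,\big[U_t(\hat p_J)+U_t(\hat p_{J'})\big]\Big\}+\operatorname{pen}(J)-\operatorname{pen}(J').$$

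Let $\hat J$ minimize $\max_{J'\in\mathcal J}\Phi(J,J')$ over $\mathcal J$. Our posterior is $\hat\mu=\mu_{\hat J}$. It depends only on the data, the primitives and $\ell$.

## 4 Asymptotic Analysis

### 4.1 Speed of convergence

Define

$$\gamma_0=1+m+m\min(\beta,1),\qquad \gamma_1=1+m+\beta(m+a),$$

$$\gamma_2=\frac{2+2m+m\beta-2(\beta-1)_+}{2-\beta}\quad(\beta<2),\qquad \gamma_3=1+a+\frac{2m}{2-\beta}\quad(1<\beta<2).$$

Outside the indicated ranges, set $\gamma_2$ and $\gamma_3$ equal to $\infty$. Finally, let

$$\gamma_{rev}=\min(\gamma_1,\gamma_2,\gamma_3).$$

Direct comparison gives $\gamma_{rev}>\gamma_0>1+m$ for all parameter values.

**Theorem 1** *For any primitives satisfying Assumption 1(i),*

$$\int\|p-p_*\|^2\,d\hat\mu(p)=\mathcal O_p\big(T^{-1+1/\gamma}\big)$$

*(i) with $\gamma=\gamma_0$, uniformly over $\mathcal M$;*

*(ii) with $\gamma=\gamma_{rev}$, uniformly over $\mathcal M^{rev}$.*

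*The bounds depend only on $(L,\theta,\ell,\beta,m,a)$. In particular, the posterior mean has this squared error. Moreover, for every $D_T\to\infty$, $\hat\mu\{\|p-p_*\|^2>D_TT^{-1+1/\gamma}\}\to0$ in probability.*

Taking $m=a=1$ gives the table of the Introduction. All three reversible regimes occur:

- For $\beta\le1$, $\gamma_{rev}=\gamma_1$ if $a\le(1+m\beta)/(2-\beta)$, and $\gamma_{rev}=\gamma_2$ otherwise.
- For $1<\beta<2$, put $a_*=m\beta/(2-\beta)$. Then $\gamma_{rev}$ equals $\gamma_1$ for $a\le a_*$, $\gamma_3$ for $a_*\le a\le a_*+1$, and $\gamma_2$ for larger $a$.
- For $\beta\ge2$, $\gamma_{rev}=\gamma_1$.

The exponents $\gamma_2$ and $\gamma_3$ reflect the cost of estimating the eigenvectors of $\Lambda$.

### 4.2 Optimality

**Theorem 2** *Fix $(\theta,\ell,\beta,m,a)$ and let $L$ be large enough. There exist a countable state space, primitives satisfying Assumption 1(i) with $M\equiv\theta$, and a constant $c>0$, such that*

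$$\liminf_{T\to\infty}\ \inf_{\tilde p}\ \sup_{\mathcal M}\ \mathbb P\big(\|\tilde p-p_*\|^2\ge cT^{-1+1/\gamma_0}\big)\ge\tfrac12,$$

$$\liminf_{T\to\infty}\ \inf_{\tilde p}\ \sup_{\mathcal M^{rev}}\ \mathbb P\big(\|\tilde p-p_*\|^2\ge cT^{-1+1/\gamma_{rev}}\big)\ge\tfrac12 .$$

*The infimum is over all estimators, including randomized ones.*

A draw from a posterior is a randomized estimator, so no posterior can improve on Theorem 1 under its hypotheses. Faster rates may be possible for particular primitives, or under uniform smoothness of the transition density.

### 4.3 Comparison with the Hilbert scale approach

The same posterior also adapts to the regularity condition in Theorem 4 of Simoni (2009), where it attains a rate of regression type.

**Corollary 1** *Replace Assumption 3 by $p_*-p_0=\Omega_0^{(1+\beta)/2}w$ with $\|w\|\le L$. Then Theorem 1(i) holds with $\gamma=1+m(1+\beta)$.*

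Her theorem also assumes $\|H\Omega_0^{1/2}f\|\asymp\|\Omega_0^{d/2}f\|$, and gives the exponent $(1+\beta)/(d+\beta)$. For $d>1$, this link and $\|H\|_{HS}<\infty$ imply $\sum_j\omega_j^{d-1}<\infty$. We may then take $m=\max\{1,1/(d-1)\}$, and Corollary 1 gives the exponent $(1+\beta)/(\min(d,2)+\beta)$. This equals hers for $d\le2$ and is larger for $d>2$.

## 5 Conclusions

For bounded primitives and mixing states, we have found the worst-case minimax speed under the source condition (1), and attained it adaptively without logarithmic loss. When the transition density is not restricted to be smooth, regularity beyond $\beta=1$ is useless in general, whereas under reversibility every increase in $\beta$ improves the rate. We have not treated unbounded or estimated discount factors, nor the coverage of credible sets.

## 6 Appendix: Proofs

Constants $c$, the relations $\lesssim$ and $\asymp$, and all $\mathcal O_p$ bounds depend only on $(L,\theta,\ell,\beta,m,a)$. We use without comment the inequalities

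$$s_{i+j+1}(A+B)\le s_{i+1}(A)+s_{j+1}(B),\quad s_{i+j+1}(AB)\le s_{i+1}(A)s_{j+1}(B),\quad s_j(A)\le\|A\|_{HS}/\sqrt j.$$

### 6.1 Two lemmas

**Lemma 1** *(i) If $X_t=X(Y_t,\dots,Y_{t+r})$ takes values in a separable Hilbert space, then*

$$\mathbb E\|\operatorname{av}_iX_t-\mathbb EX_t\|^2\le cT^{-1}\mathbb E\|X_t\|^2.$$

*(ii) The joint law of the four blocks is within $c/T$, in total variation, of the product of their laws.*

*Proof.* (i) Center $X_t$. For $j>r$, the Markov property gives

$$|\mathbb E\langle X_0,X_j\rangle|\le\|P^{j-r}-P_\infty\|\,\mathbb E\|X_0\|^2.$$

For $j\le r$ use the Cauchy–Schwarz inequality. Sum over $j$ using Assumption 2.

(ii) The norm $\|P^j-P_\infty\|_{HS}$ is nonincreasing in $j$, so it is at most $L/j$. It bounds the total variation distance between the law of $(Y_0,Y_j)$ and $\Pi\otimes\Pi$. By the Markov property, the same bound holds for the whole past and future across a gap of length $j$. Apply this to the three gaps. ∎

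By part (ii), **we may and do treat the blocks as independent** in Sections 6.2–6.5.

**Lemma 2** *Let $G$ and $G'$ be compact self-adjoint operators.*

*(i) If $G,G'\ge0$, $\alpha>0$ and $\Delta=\alpha^{-1/2}\|(G+\alpha I)^{-1/2}(G'-G)\|$, then*

$$(2+\Delta^2)^{-1}(G+\alpha I)\le G'+\alpha I\le(1+\Delta)(G+\alpha I).$$

*(ii) If $G\ge0$, $Q$ is an orthogonal projection and $0<s\le1$, then $\|QG^s\|\le\|QG\|^s$.*

*(iii) If $\psi$ is Lipschitz, then $\|\psi(G')-\psi(G)\|_{HS}\le\operatorname{Lip}(\psi)\|G'-G\|_{HS}$.*

*Proof.* (i) Put $|h|^2=\langle h,(G+\alpha I)h\rangle$. Then $|\langle h,(G'-G)h\rangle|\le\Delta|h|\sqrt\alpha\|h\|$. The right side is at most $\Delta|h|^2$, which gives the upper bound. It is also at most $\frac12|h|^2+\frac12\Delta^2\langle h,(G'+\alpha I)h\rangle$, which gives the lower bound.

(ii) For unit $h$ in the range of $Q$, Jensen's inequality gives $\langle h,G^{2s}h\rangle\le\langle h,G^2h\rangle^s$.

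(iii) Take eigenbases $(\lambda_i',e_i')$ of $G'$ and $(\lambda_j,e_j)$ of $G$. Then

$$\langle e_i',(\psi(G')-\psi(G))e_j\rangle=(\psi(\lambda_i')-\psi(\lambda_j))\langle e_i',e_j\rangle.$$

Square and sum, and compare with the same identity for $\psi(s)=s$. ∎

### 6.2 Approximation by the support of the prior

Let $Q$, $Q_F$ and $Q_V$ be the projections on the orthogonal complements of $E_J$, $F_J$ and $V_J$. Put

$$\omega=J^{-m},\qquad \lambda=J^{-m-a},\qquad \nu=\sqrt{\omega/T}.$$

The exponents of Section 4.1 are defined so that, on their respective ranges,

$$\begin{aligned}
\frac TJ\,\omega^{1+\min(\beta,1)}&=\frac T{J^{\gamma_0}}, &\qquad \frac TJ\,\omega\lambda^\beta&=\frac T{J^{\gamma_1}},\\
\frac TJ\,\omega J^{(\beta-1)_+}\nu^\beta&=\Big(\frac T{J^{\gamma_2}}\Big)^{1-\beta/2}, &\qquad \frac TJ\,\omega\lambda^{2-\beta}(J\nu^2)^{\beta-1}&=\Big(\frac T{J^{\gamma_3}}\Big)^{2-\beta}.
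\end{aligned}\tag{4}$$

**Proposition 1** *In either case of Theorem 1, if $J\asymp T^{1/\gamma}$, then $\|SQ_Vh_*\|^2=\mathcal O_p(J/T)$.*

*Proof.* **Step 1: the first block.** Since $\gamma>1+m$, we have $J/T\lesssim\omega$. Let $C_\omega=C+\omega I$. By Assumption 4,

$$\mathbb E\|C_\omega^{-1/2}\phi_t\|^2=\sum_j\frac{\omega_j}{\omega_j+\omega}\le(1+L)J.$$

Lemma 1 then gives $\mathbb E\|C_\omega^{-1/2}(\hat C-C)\|_{HS}^2\lesssim J/T\lesssim\omega$. So Lemma 2(i) applies with $\Delta=\mathcal O_p(1)$. Its upper bound gives $\|Q\hat C\|=s_{J+1}(\hat C)=\mathcal O_p(\omega)$. Its lower bound then gives

$$\|SQ\|^2\le\|QC_\omega^{1/2}\|^2=\mathcal O_p(\omega). \tag{5}$$

Since $Q_V=QQ_V$, it follows that

$$\|SQ_Vh_*\|^2=\mathcal O_p(\omega)\,\|Q_V\Lambda^{\beta/2}w\|^2. \tag{6}$$

**Step 2: general chains.** We have $\Lambda\le\|H\|^2C$, so $\|Q\Lambda^{1/2}\|^2=\mathcal O_p(\omega)$. Use Lemma 2(ii) if $\beta\le1$, and the boundedness of $\Lambda$ if $\beta>1$. This gives $\|Q\Lambda^{\beta/2}\|^2=\mathcal O_p(\omega^{\min(\beta,1)})$. Case (i) follows from (4) and (6).

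**Step 3: the second block.** From now on the chain is reversible. Put $Z=\hat\Lambda-\Lambda$. The weights $W_{t,j}$ are bounded and $\|\phi_t\|\le1$. So (2) and Lemma 1 give, for every fixed $h$,

$$\mathbb E\|Z\|_{HS}^2\lesssim\frac1T,\qquad \mathbb E\|C_\omega^{-1/2}Z\|_{HS}^2\lesssim\frac JT,\qquad \mathbb E\|Zh\|^2\lesssim\frac{\|Sh\|^2}T .$$

Combine these bounds with (5). For any $h$ in the range of $Q$ that depends only on $B_1$,

$$\|QZ\|_{HS}=\mathcal O_p(\sqrt J\nu),\qquad \|Zh\|=\mathcal O_p(\nu)\|h\|. \tag{7}$$

By Assumption 4, $s_{2J+1}(\Lambda)\le s_{J+1}(H)^2\omega_{J+1}\lesssim\lambda$. Write $\hat\Lambda=\Lambda+(I-Q)Z+QZ$. The middle term has rank at most $J$, so

$$s_{4J+1}(\hat\Lambda)\le s_{2J+1}(\Lambda)+\|QZ\|_{HS}/\sqrt J.$$

Set $\rho_1=\lambda+\nu$ and $\rho_2=\lambda+\sqrt J\nu$. We obtain

$$\|Q_V\hat\Lambda\|\le s_{4J+1}(\hat\Lambda)=\mathcal O_p(\rho_1),\qquad \|Q_V\Lambda\|\le\|Q_V\hat\Lambda\|+\|QZ\|=\mathcal O_p(\rho_2). \tag{8}$$

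**Step 4: a sharper bound for fixed vectors.** We claim that, for deterministic $v$,

$$\|Q_V\Lambda^{1/2}v\|=\mathcal O_p(\rho_1^{1/2})\|v\|. \tag{9}$$

Let $\|v\|=1$ and $\Lambda_Q=Q\Lambda Q$. By polar decomposition, $Q\Lambda^{1/2}v=\Lambda_Q^{1/2}v'$, where $\|v'\|\le1$ and $v'$ depends only on $B_1$. Splitting the spectrum of $\Lambda_Q$ at $\rho_1$ gives

$$\Lambda_Q^{1/2}v'=v_0+\Lambda_Qh,\qquad \|v_0\|\le\rho_1^{1/2},\qquad h=\Lambda_Q^{-1/2}\mathbf 1\{\Lambda_Q>\rho_1\}v'.$$

The vector $h$ lies in the range of $Q$, depends only on $B_1$, and has norm at most $\rho_1^{-1/2}$. Moreover,

$$Q_V\Lambda_Qh=Q_V\Lambda h=Q_V\hat\Lambda h-Q_VZh.$$

By (7) and (8), this is $\mathcal O_p(\rho_1^{1/2})$. The claim follows.

**Step 5: the three ranges of $\beta$.**

If $\beta\le1$, split the spectrum of $\Lambda$ at $\rho_1$. This gives $\Lambda^{\beta/2}w=v_0+\Lambda^{1/2}v$, with deterministic vectors satisfying $\|v_0\|\le L\rho_1^{\beta/2}$ and $\|v\|\le L\rho_1^{(\beta-1)/2}$. By (9),

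$$\|Q_V\Lambda^{\beta/2}w\|^2=\mathcal O_p(\lambda^\beta+\nu^\beta).$$

If $1<\beta<2$, split at $\rho=\rho_2^2/\rho_1$. This gives $\Lambda^{\beta/2}w=\Lambda^{1/2}v+\Lambda v_1$, with $\|v\|\le L\rho^{(\beta-1)/2}$ and $\|v_1\|\le L\rho^{(\beta-2)/2}$. By (8) and (9),

$$\|Q_V\Lambda^{\beta/2}w\|^2=\mathcal O_p(\rho_1^{2-\beta}\rho_2^{2\beta-2})=\mathcal O_p\big(\lambda^\beta+\lambda^{2-\beta}(J\nu^2)^{\beta-1}+J^{\beta-1}\nu^\beta\big).$$

The last three terms correspond to $\lambda\ge\sqrt J\nu$, to $\nu\le\lambda\le\sqrt J\nu$, and to $\lambda\le\nu$.

If $\beta\ge2$, apply Lemma 2(iii) to $\psi(s)=\min(s_+,\|\Lambda\|)^{\beta/2}$. We get

$$\|Q_V\Lambda^{\beta/2}\|\le\|Q_F\psi(\hat\Lambda)\|+c\|Z\|_{HS}\le s_{4J+1}(\hat\Lambda)^{\beta/2}+c\|Z\|_{HS}.$$

Since $\nu^\beta\le1/T$, the square of this bound is $\mathcal O_p(\lambda^\beta+1/T)$.

In each range, (4) and (6) give case (ii). ∎

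### 6.3 The posterior for a fixed dimension

**Proposition 2** *Suppose Assumptions 1 and 2 hold, and $p_*-p_0=Sh_*$ with $\|h_*\|\le c$. For every deterministic $J$,*

$$\mathbb E\int\|p-\hat p_J\|^2d\mu_J(p)\lesssim\frac JT,\qquad \|\hat p_J-p_*\|^2+\operatorname{pen}(J)=\mathcal O_p(1)\Big(\|SQ_Vh_*\|^2+\frac JT\Big).$$

*Proof.* Condition on $B_1$ and $B_2$. Let $\Sigma$ and $A$ be the conditional expectations of $\hat\Sigma$ and $\hat A$. For $h\in V$, put

$$|h|^2=\langle h,\Sigma h\rangle=\|Sh\|^2+\alpha\|h\|^2.$$

By Assumption 1(ii), $\langle h,Ah\rangle=\langle Sh,(I-K^\ell)Sh\rangle\ge(1-\theta)\|Sh\|^2$.

We have $\mathbb E\|\Sigma^{-1/2}\phi_t^V\|^2\le\dim V\le5J$. By Lemma 1, the variables

$$\Delta_1=\alpha^{-1/2}\|\Sigma^{-1/2}(\hat\Sigma-\Sigma)\|,\qquad \Delta_2=\alpha^{-1/2}\|\Sigma^{-1/2}(\hat A-A)\|$$

therefore have bounded second moments. Using Lemma 2(i),

$$\begin{aligned}
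(1-\theta)|h|^2&\le\langle h,\hat Ah\rangle+\langle h,(A-\hat A)h\rangle+\alpha\|h\|^2\\
&\le|h|\Big[(1+\Delta_1)^{1/2}\|\hat\Sigma^{-1/2}\hat Ah\|+(1+\Delta_2)\sqrt\alpha\|h\|\Big].
\end{aligned}$$

The Cauchy–Schwarz inequality gives

$$|h|^2\le\Xi\,\langle h,\hat Gh\rangle,\qquad \Xi=\frac{1+\Delta_1+(1+\Delta_2)^2}{(1-\theta)^2},\qquad \mathbb E\,\Xi\le c. \tag{10}$$

The posterior covariance is $(T\hat G)^{-1}$. So the posterior spread is at most $5J\Xi/T$, which proves the first assertion.

Let $h^\circ=h_*-Q_Vh_*\in V$, so that $\|h^\circ\|\le c$. The mean $\hat h_J$ minimizes the quadratic function $\|\hat\Sigma^{-1/2}(\hat R-\hat Ah)\|^2+\alpha\|h\|^2$, whose quadratic part is $\langle h,\hat Gh\rangle$. By (10) and Lemma 2(i),

$$|\hat h_J-h^\circ|^2\le\Xi\Big[(2+\Delta_1^2)\|\Sigma^{-1/2}(\hat R-\hat Ah^\circ)\|^2+\alpha\|h^\circ\|^2\Big].$$

By (3), the mean of $\hat R-\hat Ah^\circ$ is $(I-Q_V)S^*(I-K^\ell)SQ_Vh_*$. Also $\|\Sigma^{-1/2}(I-Q_V)S^*\|\le1$. Lemma 1 and (3) therefore give

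$$\mathbb E\|\Sigma^{-1/2}(\hat R-\hat Ah^\circ)\|^2\le4\|SQ_Vh_*\|^2+cJ/T.$$

The second assertion follows from the triangle inequality, applied to both parts of $|\cdot|$. ∎

### 6.4 Proof of Theorem 1

For large $T$, choose $J_*\in\mathcal J$ with $J_*\asymp T^{1/\gamma}$. Put $d_J=\hat p_J-p_*$. By Propositions 1 and 2,

$$\|d_{J_*}\|^2+\operatorname{pen}(J_*)=\mathcal O_p(J_*/T). \tag{11}$$

Condition on the first three blocks. By (3), the mean of $\Phi(J,J_*)-\operatorname{pen}(J)+\operatorname{pen}(J_*)$ is

$$\begin{aligned}
\langle d_J-d_{J_*},(I-K^\ell)(d_J+d_{J_*})\rangle&\ge\|d_J\|^2-\|d_{J_*}\|^2-\theta(\|d_J\|+\|d_{J_*}\|)^2\\
&\ge\tfrac{1-\theta}2\|d_J\|^2-c\|d_{J_*}\|^2.
\end{aligned}$$

By Lemma 1, (3) and $\min\mathcal J\ge(\log T)^2$, its variance is at most

$$c(\log T)^{-2}\|d_J-d_{J_*}\|^2\big(\operatorname{pen}(J)+\operatorname{pen}(J_*)\big).$$

Chebyshev's inequality shows that its deviation from the mean exceeds

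$$\tfrac{1-\theta}4\big(\|d_J\|^2+\|d_{J_*}\|^2\big)+\tfrac12\big(\operatorname{pen}(J)+\operatorname{pen}(J_*)\big)$$

with probability at most $c(\log T)^{-2}$. The grid has at most $\log_2T$ points. Hence, with probability at least $1-c/\log T$, for all $J\in\mathcal J$,

$$\Phi(J,J_*)\ge\tfrac{1-\theta}4\|d_J\|^2+\tfrac12\operatorname{pen}(J)-D_*,\qquad D_*=c\|d_{J_*}\|^2+\tfrac32\operatorname{pen}(J_*).$$

On this event, the definition of $\hat J$ and the antisymmetry of $\Phi$ give

$$\Phi(\hat J,J_*)\le\max_J\Phi(J_*,J)=-\min_J\Phi(J,J_*)\le D_*.$$

With (11), we conclude that $\|d_{\hat J}\|^2+\operatorname{pen}(\hat J)=\mathcal O_p(J_*/T)$. In particular, $\hat J=\mathcal O_p(J_*)$.

It remains to bound the spread. For any $D\ge1$, Proposition 2 and summation over the dyadic grid give

$$\mathbb E\sum_{J\in\mathcal J,\ J\le DJ_*}\int\|p-\hat p_J\|^2d\mu_J(p)\lesssim DJ_*/T.$$

So the spread of $\mu_{\hat J}$ is also $\mathcal O_p(J_*/T)$. Adding it to $\|d_{\hat J}\|^2$ proves the bound. The contraction statement follows from Markov's inequality. ∎

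### 6.5 Proof of Corollary 1

Now $h_*=C^{\beta/2}w$. Take $J\asymp T^{1/\gamma}$. Step 1 of Proposition 1 still applies, and gives

$$\|QC\|\le\|Q\hat C\|+\|QC_\omega^{1/2}\|\,\|C_\omega^{-1/2}(\hat C-C)\|=\mathcal O_p(\omega).$$

Use Lemma 2(ii) if $\beta\le2$. If $\beta>2$, use Lemma 2(iii) as in Step 5, with $\hat C$ in place of $\hat\Lambda$. In both cases $\|QC^{\beta/2}\|^2=\mathcal O_p(\omega^\beta+1/T)$. By (5),

$$\|SQ_Vh_*\|^2=\mathcal O_p(\omega^{1+\beta}+1/T)=\mathcal O_p(J/T).$$

Sections 6.3 and 6.4 apply unchanged. ∎

### 6.6 Proof of Theorem 2

We prove a lower bound for each finite $\gamma_g$, $g=0,1,2,3$, using reversible chains when $g\ge1$. The idea is to route the dynamics through a coordinate that the observer cannot decode. Its effect then shows up only in two-step transitions when $g\ge1$, and not at all when $g=0$.

Let

$$J=\lfloor c_2T^{1/\gamma_g}\rfloor,\qquad \omega=J^{-m},\qquad \tau=c_1\sqrt{J/(qT)},\qquad \delta=\theta/2.$$

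The constant $c_1$ is fixed in Step 4, and $c_2$ is then chosen in Step 2. The remaining parameters are as follows.

| Case $g$ | $q$ | $k$ | $\eta$ | $n$ |
|---|---|---|---|---|
| 0 | $1$ | $1/10$ | $\mathbf 1\{\beta>1\}/10$ | not used |
| 1 | $J^{1-m}$ | $J^{-a/2}/10$ | $0$ | $n_1$ |
| 2 | $J^{1-m}$ | $\sqrt\tau$ | $\mathbf 1\{\beta>1\}\sqrt\tau$ | $n_2$ |
| 3 | $J^{1-m}$ | $J^{-a/2}/10$ | $\tau/k$ | $n_1$ |

In all cases $\tau\to0$. In cases 1–3 we also have $\eta\to0$; for case 3 this uses $\gamma_3>m+a$.

**Step 1: the economies.** Let $\mathcal Y_0$ consist of the pairs $(x,z)$ with $x=(i,e,D)$, where

$$i,z\in\{\pm1,\dots,\pm J\},\qquad e,D\in\{\pm1\}.$$

Densities and integrals on $\mathcal Y_0$ refer to the uniform law, whose inner product is $\langle\cdot,\cdot\rangle_0$. For $\xi\in\{\pm1\}^J$, put

$$u=\operatorname{sign}(i)\,\xi_{|i|},\qquad v=\operatorname{sign}(z)\,\xi_{|z|}.$$

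The functions $e,u,D,v$ are centered and orthonormal. Let $\mathcal W$ be their span. Primes denote evaluation at the next state.

In case 0, use the transition density

$$f=1+(\tau/\delta)uD'+(ku+\eta e)v'.$$

In cases 1–3, use the symmetric density $f=f_0(x,x')+G(x,z')+G(x',z)$, where

$$f_0=1+(\tau/\delta)(uD'+Du'-\tau DD'),\qquad G(x,z)=k\,n(i,z)+(\eta e-k\tau D)v,$$

and $n_1(i,z)=2J\mathbf 1\{i=z\}-1$, $n_2(i,z)=uv$. For large $T$, each $f$ is at least $1/2$ and leaves the uniform law invariant. Denote its transition operator by $P_0$.

Add a state $o$, and let $\Pi$ put mass $1-q$ on $o$ and mass $q$ uniformly on $\mathcal Y_0$. At each date a fair coin is tossed. On heads, the state is drawn afresh from $\Pi$. On tails, it moves according to $f$, or stays at $o$ if it is there. This chain is reversible in cases 1–3.

Extend functions by zero at $o$, and take $M\equiv\theta$ and $b=D$. (Adding constants to $b$ and $p_0$ would make dividends and prices positive.) On $\mathcal W$ we have $K=\delta P_0$ and $K^*=\delta P_0^*$.

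In cases 1–3, direct integration gives

$$\begin{aligned}
P_0e&=\eta v,&\qquad P_0u&=kv+(\tau/\delta)D,\\
P_0v&=\eta e+ku-k\tau D,&\qquad P_0D&=(\tau/\delta)(u-\tau D)-k\tau v.
\end{aligned}$$

In case 0,

$$P_0D=(\tau/\delta)u,\quad P_0v=ku+\eta e,\quad P_0u=P_0e=0,$$
$$P_0^*u=kv+(\tau/\delta)D,\quad P_0^*e=\eta v,\quad P_0^*D=P_0^*v=0.$$

In every case $K(D+\tau u)=\tau u$. Hence

$$p_*=\tau u.$$

Let $\varsigma=(J^{1-m}/q)^{1/2}\le1$. Define the prior kernel by the features

$$\phi(x,z)=2^{-1/2}(e,\varsigma\mathbf 1_i)\in\mathbb R\oplus\mathbb R^{2J},\qquad \phi(o)=0,$$

where $\mathbf 1_i$ is the coordinate vector of $i$.

We check the assumptions other than the source condition, for $L$ large enough.

- Assumption 1(ii) holds because $\|K\|=\theta$.
- Since $k^2J\le1$ whenever $n_1$ is used, $\|f\|_{L^2}\le c$. The coin then gives $\|P^j-P_\infty\|_{HS}\le c2^{-j}$, which is Assumption 2.
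- The operator $C$ has the eigenvalue $q/2$ once and the eigenvalue $\omega/4$ with multiplicity $2J$. The operator $K$ has bounded rank, apart from a term of rank at most $4J$ and norm at most $J^{-a/2}$ in cases 1 and 3. This gives Assumption 4.

**Step 2: the source condition.** We first show that

$$\|He\|_0\asymp\eta,\qquad \|Hu\|_0\gtrsim k,\qquad \langle Hu,He\rangle_0\ge\delta^2k\eta. \tag{12}$$

In case 0 this is immediate, since $He=\delta\eta v$ and $Hu=\delta kv+\tau D$.

In cases 1–3, $H=(I-K)K$, and $K$ has norm at most $1/2$ on $\mathcal W$. This gives the first two relations. For the third, $H^*H=K^2-2K^3+K^4$, and

$$\langle u,P_0^2e\rangle_0=k\eta,\qquad \langle u,P_0^3e\rangle_0=-k\eta\tau^2/\delta\le0,$$

$$\langle u,P_0^4e\rangle_0=k\eta\big[\|P_0v\|_0^2+(\tau/\delta)^2(1+\tau^2)\big]\ge0.$$

This proves (12).

Consider the unit vectors $h_e=(1,0)$ and $h_u=(0,u/\sqrt{2J})$. They satisfy $Sh_e=e/\sqrt2$ and $Sh_u=\varsigma u/(2\sqrt J)$, and $S^*$ maps $\mathcal W$ into their span. So $\Lambda$ leaves this plane invariant. Its matrix there does not depend on $\xi$, and by (12),

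$$\Lambda_{ee}\asymp q\eta^2,\qquad \Lambda_{uu}\gtrsim\omega k^2,\qquad \Lambda_{eu}\gtrsim\sqrt{q\omega}\,k\eta.$$

Let $\bar\lambda\le1$ be its larger eigenvalue, with eigenvector $\cos\vartheta\,h_e+\sin\vartheta\,h_u$. If $\eta=0$, the eigenvector is $h_u$. Otherwise,

$$\tan\vartheta=\frac{\Lambda_{eu}}{\bar\lambda-\Lambda_{uu}}\ge\frac{\Lambda_{eu}}{\Lambda_{ee}}.$$

In both situations,

$$\bar\lambda\gtrsim q\eta^2+\omega k^2,\qquad \sin^2\vartheta\gtrsim\frac{\omega k^2}{q\eta^2+\omega k^2}.$$

Let $h_*$ be the multiple of this eigenvector for which the coefficient of $u$ in $Sh_*$ is $\tau$. Define $p_0=\tau u-Sh_*$. This is a multiple of $e$ that does not depend on $\xi$. Then $p_*-p_0=S\Lambda^{\beta/2}w$, where $w=\bar\lambda^{-\beta/2}h_*$ and

$$\|w\|^2=\frac{4q\tau^2}{\omega\bar\lambda^\beta\sin^2\vartheta}\lesssim\frac{c_1^2J/T}{\omega^2k^2(q\eta^2+\omega k^2)^{\beta-1}}. \tag{13}$$

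In cases 1–3 we have $q=J\omega$ and $\omega\tau=c_1\nu$. Up to constants depending on $c_1$, the last denominator in cases 0, 1, 2 and 3 is therefore at least

$$\omega^{1+\min(\beta,1)},\qquad \omega\lambda^\beta,\qquad \omega J^{(\beta-1)_+}\nu^\beta,\qquad \omega\lambda^{2-\beta}(J\nu^2)^{\beta-1},$$

respectively. By (4), the right side of (13) is bounded by a constant times a positive power of $J^{\gamma_g}/T$. For any given $c_1$, a small enough $c_2$ gives $\|w\|\le1$. Then also $\|h_*\|\le1$ and $|p_0|\le1$.

**Step 3: hiding $z$.** Replace $z$ by a label in a set of size $2JT^3$. The label determines $z$ through an unknown $T^3$-to-one map $\sigma$. Given the path of $(x_t,z_t)$, the labels are drawn independently and uniformly from the corresponding fibers.

For every $(\xi,\sigma)$ this is a Markov chain with all the properties established above. The stationary law and the primitives do not depend on $(\xi,\sigma)$, and the price does not depend on $\sigma$.

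Draw $\sigma$ uniformly. Given any path of $(x_t,z_t)$, two labels coincide with probability at most $1/T$. Given that none coincide, invariance under permutations makes the label sequence uniform over sequences of distinct labels. Thus, up to $1/T$ in total variation, the data consist of the *visible path* (recording $x_t$ or $o$) and a randomization that does not involve $\xi$.

**Step 4: information in the visible path.** Consider first the stationary chain with density $f$ on $\mathcal Y_0$. Let $\pi_t\ge1/2$ be the density of $x_{t+1}$ given $x_1,\dots,x_t$. We claim that, for any $\xi,\xi'$ and uniformly over histories,

$$\|\pi_t^\xi-\pi_t^{\xi'}\|_\infty\le c\tau. \tag{14}$$

In case 0, $\pi_t=1+(\tau/\delta)uD'$, and the claim is clear.

In cases 1–3, $\pi_1=f_0(x_1,\cdot)$. Given $x_1,\dots,x_t$, the pair $(x_{t+1},z_{t+1})$ has density $\pi_t(x')+G(x_t,z')$. So given $x_1,\dots,x_{t+1}$, the variable $z_{t+1}$ has density $1+G(x_t,\cdot)/\pi_t(x_{t+1})$. It follows that

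$$\pi_{t+1}(x')=f_0(x_{t+1},x')+\frac{\Gamma(x_t,x')}{\pi_t(x_{t+1})},\qquad \Gamma(x,x')=\int G(x,z)G(x',z)\,dz.$$

With $\zeta=\eta e-k\tau D$, we have

$$\Gamma=\begin{cases}k^2n_1(i,i')+k(u\zeta'+\zeta u')+\zeta\zeta'&\text{in cases 1 and 3},\\ (ku+\zeta)(ku'+\zeta')&\text{in case 2}.\end{cases}$$

For large $T$, $\|\Gamma\|_\infty\le1/8$. Changing $\xi$ changes $f_0$ and $\Gamma$ by at most $c\tau$, because $k\eta\le\tau$ and, in case 2, $k^2=\tau$. Hence

$$\|\pi_{t+1}^\xi-\pi_{t+1}^{\xi'}\|_\infty\le c\tau+\tfrac12\|\pi_t^\xi-\pi_t^{\xi'}\|_\infty,$$

which proves (14).

The Kullback–Leibler divergence is at most the chi-square divergence. So each step of the chain contributes at most $c\tau^2$.

Now reveal the coins, which can only increase the divergence. The visible path splits into independent stationary stretches. Their lengths, and whether they lie in $\mathcal Y_0$, have a law free of $\xi$. The expected time spent in $\mathcal Y_0$ is $qT$. The divergence between any two visible laws is therefore at most

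$$c\,qT\tau^2=c\,c_1^2J,$$

where $c$ depends on neither $c_1$ nor $c_2$.

By the Varshamov–Gilbert bound (Tsybakov, 2009, Lemma 2.9), there are $N\ge2^{J/8}$ sign vectors with pairwise Hamming distances at least $J/8$. The corresponding prices are at squared distance at least $q\tau^2/2$ from each other.

Fano's inequality states that, among $N$ laws with pairwise divergences at most $\mathcal K$, every test errs with average probability at least $1-(\mathcal K+\log2)/\log N$. Fix $c_1$ so small that this is at least $3/4$ for large $T$. By Step 3, every estimator satisfies, for some $(\xi,\sigma)$,

$$\mathbb P\big(\|\tilde p-p_*\|^2\ge q\tau^2/8\big)\ge\tfrac34-\tfrac1T,\qquad q\tau^2=c_1^2J/T\asymp T^{-1+1/\gamma_g}.$$

Finally, take the disjoint union of these finite state spaces over $T$ and $g$, with mutually orthogonal feature spaces. This gives one countable state space and one set of primitives, and each chain above lives on one component. ∎

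**Remark 1** The gain from reversibility cannot come from better approximation by a fixed sieve. In Steps 1 and 2, take the symmetric density with $n=n_2$, and set

$$q=1,\qquad k=\tfrac1{10},\qquad \eta=\tfrac1{10}\mathbf 1\{\beta>1\},\qquad \tau^2=cJ^{-m(1+\min(\beta,1))}.$$

For small $c$ and large $J$, the first form of the bound in (13) shows that all $2^J$ chains belong to $\mathcal M^{rev}$. Averaging over $\xi$ shows that any fixed affine space of dimension at most $J/2$ is at squared distance at least $\tau^2/2$ from one of the prices $\tau u$. Balancing this approximation error against $J/T$ yields only $\gamma_0$, which is strictly smaller than $\gamma_{rev}$.
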